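# Solving Multiclass Support Vector Machines with Fewer Pair Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition solvers for the multiclass SVM dual pay for a gradient update whenever they change a pair of coefficients. Consider $n$ examples, $k$ classes, a kernel diagonal bounded by $\nu^2$ and a tolerance $\tau\le1$, and let $T=\max\{1,C\nu^2\}/\tau$. The convergence theorem of LaRank bounds the number of such steps by a quantity quadratic in $1/\tau$. Later methods give $O(nT)$ or $\tilde O(nk\sqrt T)$. We describe a new randomized algorithm that meets every optimality condition within $\tau$ after $\tilde O(n\sqrt{kT})$ steps in expectation, and after $O(nT)$ steps on every run. Unlike LaRank, it stores the full gradient and does not use line search. For the usual multiclass kernel, its cost is $\tilde O(n+k)$ operations per step. We also show that exact line search cannot reach this rate, and that order $nT$ steps are necessary when $\tau$ is small and both $n$ and $k$ exceed $T$.

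## 1. Introduction

The multiclass support vector machine of Crammer and Singer (2001) has one dual coefficient for each example and each class. Solvers in the style of SMO (Platt, 1999) repeatedly shift weight between two coefficients of one example and then correct the stored derivatives. We call this operation a *pair step*, and we ask how many are needed. Below, $T$ is as in the abstract and $\tilde O$ hides powers of $\log(nkT)$.

**LaRank** Bordes, Bottou, Gallinari and Weston (2007) choose the length of each step by line search. Building on Tsochantaridis et al. (2005), they bound the number of successful steps by
$$\max\Big\{\frac{2\nu^2nC}{\tau^2},\ \frac{2nC}{\kappa\tau}\Big\}.$$
The final point meets the optimality conditions within $\tau$, except for coefficients that lie within $\kappa\le C$ of their bound.

**Frank–Wolfe Methods** The block-coordinate algorithm of Lacoste-Julien et al. (2013) reaches an expected duality gap $nC\tau$ in $O(nT)$ iterations. This criterion only controls an average of the violations. Pairwise variants are studied by Osokin et al. (2016) and Bomze et al. (2023), whose linear rates involve geometric constants of the instance.

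**Accelerated Dual Ascent** The method of Shalev-Shwartz and Zhang (2016) reaches the same average accuracy in $\tilde O(n\sqrt T)$ iterations. Each iteration may rewrite all $k$ coefficients of an example, which amounts to $\tilde O(nk\sqrt T)$ pair steps. This bound loses its advantage once $k\ge\sqrt T$.

**Variance Reduction** For matrix games, Carmon et al. (2019) sample coordinates from the difference between the iterate and a reference point, and obtain a square-root trade-off between full and sampled updates. Alacaoglu and Malitsky (2022) combine such estimates with a pull toward the reference point, in the spirit of Allen-Zhu (2017). We borrow both devices and place them in a randomized primal-dual iteration of the kind studied by Zhang and Xiao (2015) and Lan and Zhou (2018). Babichev et al. (2019) also sample classes, for linear models with $\ell_1$ regularization.

**AnchorRank** The algorithm proposed here has the following properties.

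- It needs no tolerance $\kappa$, and it never performs more than $O(nT)$ pair steps.
- It performs $\tilde O(n\sqrt{kT})$ pair steps in expectation. Up to logarithms, this improves the best earlier bound known to us by the factor $\min\{\sqrt k,\sqrt{T/k}\}$ when $k\le T$.
- It adapts to sparsity. Up to logarithms and an additive term $nC\nu^2/\Delta$, the number $k$ can be replaced by the average number of classes that come within $\Delta\ge8\tau$ of being active.

These guarantees concern a new algorithm. Section 4.2 shows that no schedule of LaRank's own steps can match them.

Section 2 fixes the notation, section 3 presents and analyzes the algorithm, and section 4 gives comparisons and lower bounds.

## 2. Multiclass Support Vector Machines

### 2.1. Dual Program

The training examples $(x_i,y_i)$, $i=1,\dots,n$, have labels in a set $\mathcal Y$ of size $k\ge2$. Let $\Phi$ be a joint feature map and let $w(\beta)=\sum_{i,y}\beta_i^y\Phi(x_i,y)$. In the parametrization of Bordes et al. (2007), the dual is
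$$\max_\beta\ D(\beta)=\sum_i\beta_i^{y_i}-\tfrac12\|w(\beta)\|^2\quad\text{subject to}\quad\beta_i^y\le C\delta(y,y_i),\quad\sum_y\beta_i^y=0.\tag{1}$$
Its derivatives are $g_i(y)=\delta(y,y_i)-\langle w(\beta),\Phi(x_i,y)\rangle$. We call these inner products the *scores* of the array $\beta$. The usual multiclass kernel is
$$\langle\Phi(x,y),\Phi(\bar x,\bar y)\rangle=K(x,\bar x)\,\delta(y,\bar y).\tag{2}$$

Our step bounds hold for every joint kernel. We fix $0<\tau\le1$ and a number $\nu$ such that
$$C\nu^2\ge1\quad\text{and}\quad\|\Phi(x_i,y)-\Phi(x_i,\bar y)\|^2\le2\nu^2\ \text{ for all }i,y,\bar y.\tag{3}$$
For kernel (2), one can take $\nu^2=\max\{1/C,\max_iK(x_i,x_i)\}$. We set
$$T=\frac{C\nu^2}{\tau},\qquad L=\log(16nkT),\qquad\mu=\frac{\tau}{2L}.$$

Let $\mathbf 1_y$ be the unit vector of class $y$. An array is feasible exactly when its rows are $\beta_i=C(\mathbf 1_{y_i}-p_i)$ for probability vectors $p_i$. We denote this array by $\beta[p]$.

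For $d\in\mathbb R^k$, write $|d|=\frac12\sum_y|d^y|$ and $A_id=\sum_yd^y\Phi(x_i,y)$, and let $\#d$ be the number of nonzero entries. If $d\neq0$ sums to zero, then $d/|d|$ is an average of vectors $\mathbf 1_y-\mathbf 1_{\bar y}$. Hence, for every zero-sum $d$,
$$\|A_id\|\le\sqrt2\,\nu\,|d|.\tag{4}$$

### 2.2. Approximate Solutions

The *slack* of class $y$ in example $i$ is $s_i(y)=g_i(y)-\min_zg_i(z)$. We say that $\beta[p]$ is *$\tau$-approximate* when
$$s_i(y)\le\tau\quad\text{whenever }p_i^y>0.$$
This is the LaRank criterion with $\kappa=0$, so it implies that criterion for every $\kappa$. If $\beta[p^\circ]$ is optimal and $\beta[p]$ is $\tau$-approximate, concavity gives
$$D(\beta[p^\circ])-D(\beta[p])\le C\sum_i\langle s_i,p_i-p_i^\circ\rangle\le nC\tau.\tag{5}$$

Let $N(\Delta)$ be the largest number of pairs $(i,y)$ with $s_i(y)\le\Delta$ at any $\tau$-approximate solution. It counts the nearly active classes, and $n\le N(\Delta)\le nk$.

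## 3. Optimization Algorithm

AnchorRank keeps three kinds of data.

- For each example, it keeps a probability vector $p_i$, an older copy $q_i$ of this vector, and a sparse approximation $r_i$ of $q_i$. Changing these vectors involves no kernel values.
- It keeps the *anchor* $\hat\beta=\beta[r]$ and its scores.
- It keeps a *working array* $\beta$ and its scores. This array may violate the inequality constraints. The returned solution is always feasible.

### 3.1. Elementary Step

A pair step $(i,y_+,y_-,\lambda)$ adds $\lambda$ to entry $(i,y_+)$ of an array, subtracts $\lambda$ from entry $(i,y_-)$, and corrects the scores. It costs $O(n)$ operations for kernel (2) and $O(nk)$ in general. We count the pair steps made on all arrays.

The algorithm also contracts $\beta$ toward the anchor:
$$\beta\leftarrow\frac{\beta+\rho\hat\beta}{1+\rho}.\tag{6}$$
A change of variables as in Lee and Sidford (2013) makes this a constant-time operation. We represent $\beta$ as $\hat\beta+\sigma\gamma$, where $\sigma$ is a scalar, and store the scores of $\hat\beta$ and $\gamma$. Then (6) just divides $\sigma$ by $1+\rho$. A pair step on either $\beta$ or $\hat\beta$ that leaves the other fixed changes two entries of $\gamma$ and at most two entries of $\hat\beta$.

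### 3.2. Step Selection Strategies

Given a number $M$ with $2\sqrt{LT}\le M\le T/L$, define
$$\varepsilon=\frac1M,\qquad\rho=\frac\varepsilon n,\qquad a=\frac{\varepsilon^2C\nu^2}{\mu}=\frac{2LT}{M^2},\qquad b=a+\frac\varepsilon2.$$
The range of $M$ ensures that $\varepsilon\le a\le\frac12$. Therefore
$$a+\varepsilon\le1\quad\text{and}\quad b\le\frac{3LT}{M^2}<1.\tag{7}$$

**Algorithm 1** Sample$(i)$

1. Read the derivatives $g_i(y)$ at the working array $\beta$.
2. Replace $p_i$ by the probability vector proportional to $(p_i^y)^{1-a-\varepsilon}(q_i^y)^a\exp(-\varepsilon g_i(y)/\mu)$.
3. Let $d=r_i-p_i$. If $d=0$, exit.
4. Draw $y_+$ with probabilities $\max\{d^y,0\}/|d|$, and $y_-$ with probabilities $\max\{-d^y,0\}/|d|$.
5. Apply the pair step $(i,y_+,y_-,\varepsilon C|d|)$ to $\beta$.

Line 2 is an exponentiated gradient update (Collins et al., 2008) with a pull toward $q_i$. It changes $k$ probabilities, yet only one pair step follows. In the analysis, the pull compensates for the variance of this step.

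**Algorithm 2** Refresh$(i,\zeta)$

1. Set $q_i\leftarrow p_i$.
2. Set $r_i$ to a probability vector $r$ that minimizes $|q_i-r|^2+\zeta\,\#r$.
3. Use pair steps to set $\hat\beta_i=C(\mathbf 1_{y_i}-r_i)$, leaving $\beta$ unchanged.

For a given support size, a best $r$ keeps the largest entries of $q_i$ and adds the remaining mass to one of them. Line 2 therefore takes $O(k\log k)$ operations. Line 3 takes at most $\#r_i^{\rm old}+\#r_i^{\rm new}$ pair steps.

### 3.3. Adaptive Schedule and Stopping

For a probability vector $q$, let $\mathrm{Round}(q)$ be obtained by moving the mass of all entries below $2e^{-L}$ to a largest entry.

**Algorithm 3** Attempt$(M)$. *Report failure instead of exceeding $300\,nML$ pair steps.*

1. Set $\beta=\hat\beta=0$, $r_i=\mathbf 1_{y_i}$ and $\zeta=e^L$. Let all $p_i$ and $q_i$ be uniform.
2. While $\zeta>e^{-5L}$:
   - set $\zeta\leftarrow(1-\rho/2)\zeta$ and apply (6);
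   - pick $i$ uniformly and perform Sample$(i)$;
   - with probability $b$, perform Refresh$(i,\zeta)$.
3. Let $\bar p_i=\mathrm{Round}(q_i)$. Build $\beta[\bar p]$ from the zero array by pair steps.
4. Return $\beta[\bar p]$ if it is $\tau$-approximate. Otherwise report failure.

The best $M$ depends on the data, so we search for it by doubling. When the budget reaches order $nT$, we switch to steps of fixed length on finer and finer grids. This is a classical scaling technique (e.g. Hochbaum & Shanthikumar, 1990).

**Algorithm 4** Grid

1. Set $\beta=0$.
2. For $j=1,2,4,\dots$, up to the first $j\ge2T$:
   - let $u=C/j$;
   - while some pair $(i,y_+)$ has $\beta_i^{y_+}<C\delta(y_+,y_i)$ and $s_i(y_+)>2\nu^2u$, apply the step $(i,y_+,\arg\min_yg_i(y),u)$.
3. Return $\beta$.

**Algorithm 5** AnchorRank

1. Set $M=2\sqrt{LT}$.
2. While $M\le T/L$, run Attempt$(M)$. Return its result if it succeeds, and double $M$ otherwise.
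3. Return the result of Grid.

### 3.4. Correctness and Complexity

**Theorem** *Assume (3) and $0<\tau\le1$. AnchorRank always stops and returns a $\tau$-approximate solution of problem (1). The following bounds hold with absolute constants.*

*(a) Every run performs $O(nT)$ pair steps.*

*(b) For every $\Delta\in[8\tau,\infty]$, the expected number of pair steps is*
$$O\Big(\sqrt{n\,N(\Delta)\,T}\;L^{3/2}+\frac{nC\nu^2}{\Delta}\,L\Big).$$
*In particular, it is $O(n\sqrt{kT}\,L^{3/2})$.*

*(c) The algorithm stores $O(nk)$ numbers. Its running time obeys bounds (a) and (b) multiplied by $O((n+k)\log k)$ for kernel (2), and by $O(nk\log k)$ in general. Kernel evaluations, random draws and elementary functions count as unit operations.*

The proof uses four lemmas. It compares the iterates with the solution of a smoothed problem (Nesterov, 2005). Let $H$ be the entropy, and let $p^*$ maximize
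$$D(\beta[p])+\mu C\sum_iH(p_i).$$
Stars denote quantities evaluated at $\beta[p^*]$. The entropy has infinite slope at the boundary, so $p^*$ has positive entries. Stationarity then gives
$$p_i^{*y}\propto e^{-g_i^*(y)/\mu},\qquad\text{hence}\qquad p_i^{*y}\le e^{-s_i^*(y)/\mu}.\tag{8}$$

Fix $\Delta\ge8\tau$, and write
$$N=N(\Delta),\qquad G_i=\{y:s_i^*(y)\le\Delta/2\},\qquad B_i(p)=\mathrm{KL}(p_i^*\|p).$$
We use Pinsker's inequality in the form $2|p-q|^2\le\mathrm{KL}(p\|q)$.

**Lemma 1** *If $|q_i-p_i^*|\le e^{-L}$ for all $i$, then the vectors $\bar p_i=\mathrm{Round}(q_i)$ define a $\tau$-approximate solution, and $\bar p_i$ is supported in $G_i$. Moreover, $\sum_i|G_i|\le N$.*

**Proof** We have $|\bar p_i-p_i^*|\le2ke^{-L}=1/(8nT)$. By (4),
$$\|w(\beta[\bar p])-w^*\|\le\frac{\sqrt2\,\nu C}{8T}.$$
By (3), each difference $g_i(y)-g_i(z)$ is therefore within $\tau/4$ of its starred value, and so is each slack.

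If $\bar p_i^y>0$, then $q_i^y\ge2e^{-L}$, so $p_i^{*y}\ge e^{-L}$. By (8), $s_i^*(y)\le\mu L=\tau/2$. Thus $y\in G_i$, and its slack at $\beta[\bar p]$ is at most $3\tau/4$.

Taking $q=p^*$ gives a $\tau$-approximate solution at which every $y\in G_i$ has slack at most $\Delta/2+\tau/4\le\Delta$. This proves the last claim. □

**Lemma 2** *Let $m$ be the mass that a probability vector $p$ places outside $G_i$. Then*
$$m^2\le e^{-6L}+\frac{4\mu}{\Delta}\,\mathrm{KL}(p\|p_i^*).$$

**Proof** We may assume $m>e^{-3L}$, which forces $\Delta<\infty$. Let $\theta=\Delta/(4\mu)\ge4L$. By (8), the mass $\pi$ of $p_i^*$ outside $G_i$ is at most $ke^{-2\theta}$. The log-sum inequality gives
$$\mathrm{KL}(p\|p_i^*)\ge m\log\frac m\pi+(1-m)\log\frac{1-m}{1-\pi}\ge m\Big(\log\frac m\pi-1\Big).$$
The last factor is at least $2\theta-3L-\log k-1\ge2\theta-4L\ge\theta$. Hence $m^2\le m\le\mathrm{KL}(p\|p_i^*)/\theta$. □

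The main estimate concerns the potential
$$V=\frac{\|w(\beta)-w^*\|^2}{2\mu C}+\sum_iU_i,\qquad U_i=(1-b)B_i(p_i)+B_i(q_i)+2|q_i-r_i|^2.$$
Consider one iteration of the loop in Attempt, and condition on the past. For every $i$, let $\tilde p_i$ be the vector that Sample$(i)$ would compute. Let $\tilde r_i$ be the vector that a subsequent Refresh would choose. Both are determined before $i$ is drawn.

**Lemma 3** *The potential $V^+$ after the iteration satisfies*
$$\mathbb E\,V^+\le\Big(1-\frac\rho2\Big)V+\frac1n\sum_i\Big(2b\,|\tilde p_i-\tilde r_i|^2-\varepsilon\,\mathrm{KL}(\tilde p_i\|p_i^*)\Big).$$

**Proof** Let $w$ and $w'$ be the values of $w(\beta)$ before and after the contraction (6). Let $\hat w=w(\hat\beta)$, and put
$$X_i=\langle w'-w^*,A_i(\tilde p_i-p_i^*)\rangle.$$

*The probability vectors.* Line 2 of Sample and (8) show that, up to a constant vector,
$$\log\frac{\tilde p_i}{p_i^*}=(1-a-\varepsilon)\log\frac{p_i}{p_i^*}+a\log\frac{q_i}{p_i^*}-\frac\varepsilon\mu(g_i-g_i^*),$$
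where $g_i$ is evaluated at $w'$. Take the inner product with the zero-sum vector $\tilde p_i-p_i^*$. The last term becomes $(\varepsilon/\mu)X_i$. For the others, use the identity
$$\Big\langle\tilde p_i-p_i^*,\log\frac v{p_i^*}\Big\rangle=\mathrm{KL}(\tilde p_i\|p_i^*)-\mathrm{KL}(\tilde p_i\|v)+B_i(v)$$
with $v=\tilde p_i,\ p_i,\ q_i$. The term $-(1-a-\varepsilon)\mathrm{KL}(\tilde p_i\|p_i)$ is nonpositive by (7). Dropping it leaves
$$B_i(\tilde p_i)\le(1-a-\varepsilon)B_i(p_i)+aB_i(q_i)-a\,\mathrm{KL}(\tilde p_i\|q_i)-\varepsilon\,\mathrm{KL}(\tilde p_i\|p_i^*)+\frac\varepsilon\mu X_i.\tag{9}$$

*The working array.* The sampled step adds a random vector $\xi$ to $w'$. Given $i$, its mean is $\varepsilon CA_i(r_i-\tilde p_i)$. Since $\hat w-w^*=-C\sum_iA_i(r_i-p_i^*)$, we get
$$\langle w'-w^*,\mathbb E\xi\rangle=-\rho C\sum_iX_i-\rho\langle w'-w^*,\hat w-w^*\rangle.$$
Equation (6) gives $\rho(\hat w-w^*)=(w'-w)+\rho(w'-w^*)$. Expanding the square therefore yields
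$$\mathbb E\|w'+\xi-w^*\|^2=\|w-w^*\|^2-\|w'-w\|^2-2\rho\|w'-w^*\|^2-2\rho C\sum_iX_i+\mathbb E\|\xi\|^2.$$
The first three terms sum to at most $(1-\rho/2)\|w-w^*\|^2$, because $\rho\le1$ and $\|w-w^*\|^2\le2\|w'-w\|^2+2\|w'-w^*\|^2$.

For the last term, (3), the definition of $a$ and Pinsker's inequality give
$$\frac{\mathbb E\|\xi\|^2}{2\mu C}\le\frac an\sum_i|\tilde p_i-r_i|^2\le\frac an\sum_i\big(\mathrm{KL}(\tilde p_i\|q_i)+2|q_i-r_i|^2\big).$$
Consequently,
$$\frac{\mathbb E\|w'+\xi-w^*\|^2}{2\mu C}\le\Big(1-\frac\rho2\Big)\frac{\|w-w^*\|^2}{2\mu C}+\frac1n\sum_iY_i,\tag{10}$$
where
$$Y_i=a\,\mathrm{KL}(\tilde p_i\|q_i)+2a|q_i-r_i|^2-\frac\varepsilon\mu X_i.$$

*Adding the two parts.* Given that example $i$ is drawn, the expected change of $U_i$ is
$$Z_i=B_i(\tilde p_i)-(1-b)B_i(p_i)-bB_i(q_i)-2b|q_i-r_i|^2+2b|\tilde p_i-\tilde r_i|^2.$$
Substitute (9) into $Y_i+Z_i$. The terms in $X_i$ cancel, and so do the terms in $\mathrm{KL}(\tilde p_i\|q_i)$. Since $b=a+\varepsilon/2$, we obtain
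$$Y_i+Z_i\le-\frac\varepsilon2\big(B_i(p_i)+B_i(q_i)+2|q_i-r_i|^2\big)+2b|\tilde p_i-\tilde r_i|^2-\varepsilon\,\mathrm{KL}(\tilde p_i\|p_i^*).$$
The expression in parentheses is at least $U_i$. Averaging over $i$ and using (10) proves the lemma. □

**Lemma 4** *Let*
$$M_*=\max\big\{2\sqrt{LTN/n},\ 12C\nu^2/\Delta\big\}.$$
*If $M_*\le M\le T/L$, then Attempt$(M)$ succeeds with probability at least $3/4$.*

**Proof** We analyze the run without its step budget, and then bound the probability of exceeding that budget. By (7) and $M\ge M_*$,
$$bN/n\le1\qquad\text{and}\qquad8b\mu/\Delta\le\varepsilon.\tag{11}$$
Iteration $t$ uses $\zeta_t=e^L(1-\rho/2)^t$. The loop has a fixed number $\bar t\le13nML$ of iterations, and $\zeta_t\ge e^{-6L}$ throughout.

In line 2 of Refresh, one candidate is obtained by moving into $G_i$ all the mass that $\tilde p_i$ places outside $G_i$. Lemma 2 thus gives
$$|\tilde p_i-\tilde r_i|^2+\zeta_t\,\#\tilde r_i\le\frac{4\mu}\Delta\mathrm{KL}(\tilde p_i\|p_i^*)+\zeta_t(1+|G_i|).\tag{12}$$
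Let $R_t$ be the support size chosen by Refresh at iteration $t$, with $R_t=0$ if there is no Refresh. Its conditional mean is $(b/n)\sum_i\#\tilde r_i$.

Insert (12) into Lemma 3. The divergence terms have a nonpositive sum by (11), and $\sum_i(1+|G_i|)\le2N$ by Lemma 1. Dividing by $\zeta_t$ gives
$$\frac{\mathbb EV_t}{\zeta_t}+2\,\mathbb ER_t\le\frac{\mathbb EV_{t-1}}{\zeta_{t-1}}+4.\tag{13}$$

The smoothed objective vanishes at $\beta=0$, so its maximum is nonnegative. This implies $\frac12\|w^*\|^2\le nC+\mu Cn\log k$. Since $B_i\le\log k$ at the uniform vector and $1/\mu\le2LT$,
$$V_0\le n(1/\mu+3\log k+2)\le7nLT\le nL\zeta_0.$$
Summing (13) now yields
$$\frac{\mathbb EV_{\bar t}}{\zeta_{\bar t}}+2\sum_t\mathbb ER_t\le53\,nML.$$
Because $ML\le T$ and $e^L\ge32nT$, we get $\mathbb EV_{\bar t}\le2e^{-4L}$. By Markov's inequality, with probability at least $1-e^{-2L}-\frac15>\frac34$, we have both
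$$V_{\bar t}\le2e^{-2L}\qquad\text{and}\qquad2\sum_tR_t\le265\,nML.$$

On this event, Pinsker's inequality gives $|q_i-p_i^*|\le e^{-L}$ for every $i$. The final test therefore passes, by Lemma 1. The pair steps are counted as follows.

- Sample uses at most $\bar t\le13nML$.
- Refresh uses at most $n+2\sum_tR_t$, since each support is counted at most once as new and once as old.
- Building the output uses at most $N\le n/b\le2nM$, by Lemma 1 and (11).

The total is below $300\,nML$. □

**Proof of the Theorem** Attempt only returns solutions that it has checked. In Grid, all coefficients are multiples of $u$, so every step is feasible. The last threshold $2\nu^2u$ is at most $\tau$, so the output of Grid is also $\tau$-approximate.

Each step of Grid increases $D$ by more than $2\nu^2u^2-\nu^2u^2=\nu^2u^2$. At the start of a level, $D$ is within $4nC\nu^2u$ of its maximum. For the first level, this follows from $D\le nC$ and $C\nu^2\ge1$. For the others, it follows from (5) applied with the previous threshold. Level $j$ therefore makes at most $4nj$ steps, and Grid makes at most $32nT$. The budgets of all attempts sum to at most $600nT$. This proves (a).

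For (b), regard Grid as one more attempt, made at the first value $M>T/L$. It respects the budget $300nML$ and never fails. The attempts with $M<M_*$ cost at most $600nM_*L$ together. The first value $M\ge M_*$, if reached, is at most $2M_*$. From then on, the budget doubles at each attempt, while each attempt fails with probability at most $1/4$. The expected total is at most
$$600nM_*L+\sum_{j\ge0}4^{-j}\,2^{j+1}\cdot300nM_*L=1800\,nM_*L.$$
This is (b). The particular case follows by taking $\Delta=\infty$.

For (c), each iteration of Attempt costs $O(k\log k)$ besides its pair steps. Initialization and the final test cost $O(nk)$. With kernel (2), Grid keeps two heaps of derivatives per example, one over all classes and one over those whose coefficient is below its bound. It then selects each step in $O(n\log k)$ operations. With a general kernel, it scans the $nk$ derivatives. □

The algorithm needs neither $\Delta$ nor $N(\Delta)$ as input. When $T\ge64$, the choice $\Delta=\tau\sqrt T$ makes the second term of (b) negligible. The bound becomes $\tilde O(n\sqrt{\bar kT})$, where $\bar k=N(\tau\sqrt T)/n$ is the average number of nearly active classes. The other classes enter the step count only through the logarithm.

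## 4. Comparisons

### 4.1. Comparing Optimizers

Table 1 lists the guarantees for kernel (2). It counts a Frank–Wolfe iteration as one step and a full row update as $k$ steps.

*Table 1. Bounds on the number of steps.*

| Method | Steps | Accuracy |
|---|---|---|
| LaRank | $O(nC\nu^2/\tau^2+nC/(\kappa\tau))$ | every example, up to $\kappa$ |
| Block-coordinate Frank–Wolfe | $O(nT)$ | average |
| Accelerated dual ascent | $\tilde O(nk\sqrt T)$ | average |
| AnchorRank, every run | $O(nT)$ | every example |
| AnchorRank, expectation | $\tilde O(n\sqrt{kT})$ | every example |

The gain is largest near $k=\sqrt T$. There, the second and third rows both give about $nT$, whereas AnchorRank needs $\tilde O(nT^{3/4})$ steps. The table charges each score correction separately. It does not account for batching corrections with fast matrix multiplication.

### 4.2. Comparing with Line Search

The step lengths of LaRank rule out a square-root dependence on $1/\tau$.

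**Proposition 1** *Let $k=2$, $C=\nu=1$, $\tau\le1/8$, and let $n$ be even. There is a problem with kernel (2) on which every sequence of pair steps with exact line search, started at zero, needs at least $3n/(32\tau)$ steps to become $\tau$-approximate.*

**Proof** Take $n/2$ mutually orthogonal groups. Each consists of two unit patterns with the same label and inner product $c=1-4\tau$. Writing $z_i=\beta_i^{y_i}$, the objective of one group is
$$z_1+z_2-z_1^2-z_2^2-2cz_1z_2.$$
A nonzero step on the first example sets $z_1=\frac12-cz_2\in(0,\frac12]$, and symmetrically for the second. No step is clipped, and nonzero steps must alternate between the two examples.

After $t\ge1$ such steps, the derivative in the coordinate not just updated is $4\tau(-c)^{t-1}$, and its ascent direction is feasible. Stopping requires $c^{t-1}\le1/4$. Since $c^{t-1}\ge1-4\tau(t-1)$, each group needs at least $3/(16\tau)$ steps. □

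On these problems, AnchorRank needs $\tilde O(n/\sqrt\tau)$ steps in expectation.

### 4.3. Counting Support Vectors

Sparsity lower bounds are standard for a single simplex (e.g. Jaggi, 2013). The following construction gives one for kernel (2), including its dependence on $C$.

**Proposition 2** *Let $\tau\le1/24$, $h=\min\{k-1,\lfloor T/768\rfloor\}\ge1$ and $n\ge3h$. There is a problem with kernel (2) and $K(x_i,x_i)\le\nu^2$ whose $\tau$-approximate solutions all have at least $7nh/96$ nonzero coefficients.*

**Proof** Take orthonormal vectors $f,e_1,\dots,e_h,e_1',\dots,e_h'$, and let $\bar e'$ be the mean of the $e_z'$. For $z=1,\dots,h$, create three examples with the linear kernel, scaling each pattern by $\nu/\sqrt2$:

- $e_z+f$ with label $0$;
- $e_z$ with label $z$;
- $e_z'-\bar e'-f$ with label $0$.

Let $u_z,u_z',u_z''$ be their coefficient rows divided by $C$, and let $\bar u$ be the mean of the $u_z''$. Then $\|w\|^2=C^2\nu^2E/2$, where
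$$E=\sum_z\|u_z+u_z'\|^2+\Big\|\sum_zu_z-h\bar u\Big\|^2+\sum_z\|u_z''-\bar u\|^2.$$
The choice $u_z=-u_z'=\mathbf 1_0-\mathbf 1_z$ and $u_z''=\mathbf 1_0-\frac1h\sum_{y=1}^h\mathbf 1_y$ gives $E=0$ and the optimal value $3hC$. By (5), any $\tau$-approximate solution satisfies
$$\sum_i\big(1-\beta_i^{y_i}/C\big)+C\nu^2E/4\le3h\tau.$$
Hence $E\le1/64$, and $(u_z')^z\ge3/4$ for at least $h/2$ classes $z$.

For each such class, all entries $u_j^z$ are nonpositive, so
$$h\bar u^z\le\sum_ju_j^z+\tfrac18\le u_z^z+\tfrac18\le-(u_z')^z+\tfrac14\le-\tfrac12.$$
Every zero entry $(u_j'')^z$ in these classes thus contributes at least $1/(4h^2)$ to $E$. There are at most $h^2/16$ such zeros, which leaves at least $7h^2/16$ nonzero entries.

Finally, take $\lfloor n/(3h)\rfloor\ge n/(6h)$ orthogonal copies, and make the remaining patterns orthogonal to all of them. The problem separates, so the bound applies to each copy. □

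A pair step creates at most two nonzero coefficients. Part (a) of the theorem is therefore optimal up to a constant when $\tau\le1/24$ and $n,k>T\ge768$.

## 5. Conclusion

For $\tau\le1$, the multiclass SVM dual can be solved to tolerance $\tau$ on every example with $\tilde O\big(n\sqrt{T\min\{k,T\}}\big)$ pair steps in expectation, and with no tolerance on the bound constraints. The accelerated stage stores all $nk$ scores, so it does not address exponentially large output spaces. For $k\ll T$, we have not shown that its step count is optimal among methods with a comparable cost per step.
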